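\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Between Primal and Dual:\\ A Geometric Mean Law for Coordinate Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression can be solved by coordinate descent on the primal or on the dual, so its total complexity is at most the smaller of two data-dependent quantities. This argument needs a separable loss and regularizer, and it reads all entries of a row or column equally often. If we drop separability, or read small entries less often than large ones, the standard primal--dual methods pay the \emph{larger} of a primal and a dual quantity. We show that for quadratic problems the correct answer in both cases is their \emph{geometric mean}. For a dense data matrix $\bX$ with $n$ examples and $d$ features, and any quadratic loss and regularizer, we reduce the leading factor in the number of entries read from $\sqrt{nd(n+d)}\|\bX\|_F$ to $(nd)^{3/4}\|\bX\|_F$. For ordinary least squares, we replace the maximum in the running time of Carmon, Jin, Sidford and Tian by a geometric mean. We prove lower bounds matching both results up to logarithmic factors, in a span model that charges for single entries. The lower bound also rules out an ideal hybrid method: the sum of a matrix that is cheap for the primal method and a matrix that is cheap for the dual method can be polynomially more expensive than the two together.
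\end{abstract}

\section{Introduction}

Randomized coordinate descent (RCD) can train a linear predictor in two ways. The primal method reads one feature per iteration, and the dual method reads one example. Csiba and Richt\'arik \cite{CR} compared them by their \emph{total complexity}, the number of nonzeros of the data matrix $\bX\in\R^{d\times n}$ that they visit. They showed that the comparison is decided by $\sum_i\|\bX_{i:}\|_0\|\bX_{i:}\|_2^2$ and by the same sum for $\bX^\top$. For accelerated RCD \cite{LS,AQRY,NS} the corresponding quantities are
\begin{equation}\label{eq:AP}
A_P(\bX):=\sum_{i=1}^d\|\bX_{i:}\|_0\|\bX_{i:}\|_2,\qquad A_D(\bX):=\sum_{j=1}^n\|\bX_{:j}\|_0\|\bX_{:j}\|_2 .
\end{equation}
One then runs the cheaper method. This advice leaves two situations open.

First, the primal method needs a separable regularizer and the dual method needs a separable loss. Smoothness penalties and correlated noise violate these assumptions. Variance-reduced saddle point methods \cite{PB,CJST19,AM} need neither, but on dense data their cost is governed by $\sqrt{nd(n+d)}\|\bX\|_F$. For entries of equal size, this is of order $\max\{A_P,A_D\}$.

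Second, both methods read a tiny entry as often as a huge entry of the same row or column. Several works exploit this \emph{numerical sparsity} \cite{GS,CJST20,BKKS}. The entrywise method of Carmon, Jin, Sidford and Tian \cite{CJST20} replaces the two quantities of \cite{CR} by the smaller $\sum_i\|\bX_{i:}\|_1^2$ and $\sum_j\|\bX_{:j}\|_1^2$. Again the \emph{maximum} of the two appears in the running time, and those authors argue that no sampling distribution improves their variance bound. For other methods that use both primal and dual coordinates, see \cite{YLY,ACW,Dia}.

One would like the minimum in both situations. More ambitiously, one would like to write $\bX=\mathbf E+\mathbf D$, treat $\mathbf E$ by rows and $\mathbf D$ by columns, and pay $A_P(\mathbf E)+A_D(\mathbf D)$.

\subsection{Contributions}

For quadratic problems, we show that the maximum can be improved to the geometric mean, and that span methods can do no better. We design an entrywise method whose total complexity is governed by a quantity $A_\star(\bX)\le\sqrt{A_PA_D}$, for every quadratic loss and regularizer (Theorems~\ref{thm:iter} and~\ref{thm:sampling}). The inequality remains true when sparsity is replaced by numerical sparsity, which gives a faster algorithm for ordinary ridge and least squares regression. We prove that the geometric mean is optimal in both settings up to logarithmic factors, and that $A_P(\mathbf E)+A_D(\mathbf D)$ is unattainable (Theorem~\ref{thm:lower}). Unlike the finite-sum lower bounds \cite{LZ,WS}, ours counts individual entries, which is the cost measure of \cite{CR}.

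\section{Primal and Dual Formulations}

Let $\bX\in\R^{d\times n}$ have no zero rows or columns. We consider the \emph{primal problem}
\begin{equation}\label{eq:primal}
\min_{w}\Big[P(w):=\frac1{2n}\big\langle \bX^\top w-y,\,W(\bX^\top w-y)\big\rangle+\frac\lambda2\langle w,Mw\rangle-\langle c,w\rangle\Big],
\end{equation}
where $\lambda>0$, and $M\succeq I$ and $0\prec W\preceq I$ are arbitrary symmetric matrices. We call the case $M=I$, $W=I$ \emph{ordinary ridge regression}. The \emph{dual problem} is to maximize
\[
D(\alpha):=\frac1n\langle y,\alpha\rangle-\frac1{2n}\langle\alpha,W^{-1}\alpha\rangle-\frac1{2\lambda}\big\langle c+\tfrac1n\bX\alpha,\,M^{-1}(c+\tfrac1n\bX\alpha)\big\rangle .
\]
Put $\gamma:=(\lambda n)^{-1/2}$. The optimal pair, written as $z^\star=(w^\star/\gamma,\alpha^\star)$, is the solution of
\begin{equation}\label{eq:system}
(T+S)z=b,\qquad T=\begin{pmatrix}M&0\\0&W^{-1}\end{pmatrix},\quad S=\gamma\begin{pmatrix}0&-\bX\\ \bX^\top&0\end{pmatrix},\quad b=\begin{pmatrix}\gamma nc\\ y\end{pmatrix}.
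\end{equation}
For ordinary ridge regression, accelerated primal RCD costs $\tO(\|\bX\|_0+\gamma A_P)$, and accelerated dual RCD costs $\tO(\|\bX\|_0+\gamma A_D)$.

Throughout, $\|\cdot\|_0$ counts nonzeros, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes absolute constants. The symbol $\tO$ hides powers of the logarithms of $d+n$, $2+\gamma\|\bX\|$ and the inverse accuracy.

\section{An Entrywise Primal--Dual Method}

Each nonzero $\bX_{ij}$ receives its own rate $\rho_{ij}>0$. We call the rates \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big\|\big(\bX_{ij}^2/\rho_{ij}^2\big)_{ij}\Big\|\le1 ,
\end{equation}
where the matrix is zero off the support of $\bX$. Fix $L=2^J\ge\max\{2,4\gamma\|\bX\|\}$ with $J$ an integer, put $\eta=1/L$, and let $C_0$ be a large absolute constant. The \emph{period} of entry $(i,j)$ is the largest power of two not exceeding
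\begin{equation}\label{eq:period}
\max\Big\{1,\ \frac{L}{1+C_0\sqrt J\,\gamma\rho_{ij}}\Big\}.
\end{equation}
The entry occurs at two positions $(u,v)$ of $S$. For both we denote its period by $h_{uv}$.

\begin{algorithm}[H]
\caption{Entrywise primal--dual method}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} admissible rates $\rho$; $L=2^J$; weights $\theta_\ell=2^{-\ell}$ for $\ell=0,\dots,J$
\STATE \textbf{Initialize:} $z^t=\bar z^t=0$ for $t\le0$, and $a_0^0=\dots=a_J^0=0$
\FOR{$t=1,2,\dots$}
\STATE Extrapolate: $\bar z^t=2z^{t-1}-z^{t-2}$
\FOR{each $(u,v)$ with $S_{uv}\ne0$}
\STATE Let $t_0$ be the largest multiple of $h_{uv}$ with $t_0<t$
\STATE Let $\hat z^t_{uv}$ be the average of $\bar z_v^s$ over $t_0-h_{uv}<s\le t_0$
\STATE Independently draw $\chi^t_{uv}\in\{0,1\}$ with mean $1/h_{uv}$
\ENDFOR
\STATE Set $g_u^t=\sum_vS_{uv}\hat z_{uv}^t+\sum_v\chi^t_{uv}h_{uv}S_{uv}(\bar z^t_v-\hat z^t_{uv})$ for all $u$
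\STATE Let $z^t$ solve $\sum_{\ell=0}^J\theta_\ell(z^t-a_\ell^{t-1})+\eta(Tz^t+g^t-b)=0$
\STATE Update $a_\ell^t=a_\ell^{t-1}+\theta_\ell(z^t-a_\ell^{t-1})$ for all $\ell$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The extrapolation is that of the reflected gradient method \cite{Mal}. The estimator $g^t$ is an entrywise variance-reduced one, as in \cite{PB,CJST20}. Pulling the iterate towards an anchor is an idea from \cite{Kat,AM}. We use one moving average per time scale, which lets every entry run at its own rate.

The new ingredient is the \emph{operator} norm in \eqref{eq:adm}. The usual analysis tracks the mean squared error, that is, the $\ell_1$ norm of the vector of coordinate variances. It therefore needs all row sums and all column sums of the matrix in \eqref{eq:adm} to be small. We track the $\ell_2$ norm of the variances instead. The argument is of the mean-square small-gain type known in control theory \cite{LuS,Elia}. Our observation is that the noiseless dynamics redistributes variance by a multiple of a doubly substochastic kernel, whatever $M$, $W$ and $\bX$ are.

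\section{Iteration Complexity and Total Complexity}

\subsection{Number of iterations}

\begin{theorem}\label{thm:iter}\textbf{(Complexity of Algorithm~\ref{alg})}
If the rates are admissible and $\epsilon\in(0,1)$, then
\[
t\ge K:=\Big\lceil20JL\log\big(C\sqrt{d+n}\,J^2L^2/\epsilon\big)\Big\rceil\quad\Rightarrow\quad\E|z^t-z^\star|^2\le\epsilon|b|^2 .
\]
\end{theorem}

All theorems are proved in the Appendix.

\subsection{Cost of the iterations}

A \emph{read} is one multiplication by an entry of $\bX$. The sum $\sum_vS_{uv}\hat z^t_{uv}$ is stored, and its term $(u,v)$ changes once in $h_{uv}$ iterations. The second sum in $g_u^t$ involves that entry with probability $1/h_{uv}$. Hence, in $K$ iterations, $\bX_{ij}$ is read $O(K/h_{uv})=\tO(1+\gamma\rho_{ij})$ times in expectation. The inner loop is not executed literally. We keep the next refresh time and the next (geometrically distributed) sampling time of each entry in a priority queue, and we obtain $\hat z_{uv}^t$ from the running sum of $\bar z_v$.

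For general $M$ and $W$, an iteration also takes $O(J(d+n))$ operations and one proximal step, namely a solve with $(\sum_\ell\theta_\ell)I+\eta T$. With $L=O(1+\gamma\|\bX\|)$ there are $\tO(1+\gamma\|\bX\|)$ such steps, as in the deterministic method \cite{CP}.

For diagonal $M$ and $W$ this extra cost disappears. Consider the numbers $z_v^t$, $z_v^{t-1}$, $(a_\ell^t)_v$, the running sum of $\bar z_v$, and the stored input of coordinate $v$. Between reads involving $v$, these $J+O(1)$ numbers obey a fixed linear recurrence. We bring them up to date only when needed, by repeated squaring, in $O(J^3\log K)$ operations. Here $L$ matters only through its logarithm, so it can be chosen using $\|\bX\|_F$.

\subsection{Total complexity}

\begin{corollary}\label{cor:total}
With admissible rates, Algorithm~\ref{alg} solves \eqref{eq:primal} with $\tO(\|\bX\|_0+\gamma\sum_{ij}\rho_{ij})$ expected reads and $\tO(1+\gamma\|\bX\|)$ proximal steps. If $M$ and $W$ are diagonal, its expected total number of arithmetic operations is $\tO(\|\bX\|_0+\gamma\sum_{ij}\rho_{ij})$.
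\end{corollary}

\section{Choosing the Rates}

\subsection{Uniform Sampling}

The constant rate $(\max_i\|\bX_{i:}\|_2\cdot\max_j\|\bX_{:j}\|_2)^{1/2}$ is admissible. Indeed, the norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum.

\subsection{Importance Sampling}

Put $x_{ij}=|\bX_{ij}|^{2/3}$, $r_i=\sum_jx_{ij}$ and $s_j=\sum_ix_{ij}$. In one pass over the data we can compute
\begin{equation}\label{eq:imp}
\rho_{ij}=x_{ij}(r_is_j)^{1/4}.
\end{equation}
To describe the cost of these rates, write $\|v\|_{2/3}=(\sum_i|v_i|^{2/3})^{3/2}$ and define
\[
N_P:=\sum_i\|\bX_{i:}\|_{2/3},\qquad N_D:=\sum_j\|\bX_{:j}\|_{2/3}.
\]
These are numerically sparse versions of \eqref{eq:AP}. By H\"older's inequality,
\begin{equation}\label{eq:holder}
N_P\le\sum_i\|\bX_{i:}\|_0^{1/2}\|\bX_{i:}\|_1\le\min\Big\{A_P,\ \|\bX\|_0^{1/2}\big(\textstyle\sum_i\|\bX_{i:}\|_1^2\big)^{1/2}\Big\},
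\end{equation}
and similarly for $N_D$.

\subsection{Optimal Sampling}

Let $A_\star(\bX)$ be the infimum of $\sum_{ij}\rho_{ij}$ over admissible rates.

\begin{theorem}\label{thm:sampling}
(i) The rates \eqref{eq:imp} are admissible, and their sum is at most $\sqrt{N_PN_D}$. Hence
\[
A_\star\le\sqrt{N_PN_D}\le\sqrt{A_PA_D}.
\]
(ii) The equations $p_i^5=\sum_jx_{ij}q_j$ and $q_j^5=\sum_ix_{ij}p_i$ have a unique positive solution, and the rates $\rho_{ij}=x_{ij}p_iq_j$ attain $A_\star$. Each pass of the fixed point iteration divides the largest error in $(\log p,\log q)$ by at least five.\\
(iii) $A_\star(\mathbf E+\mathbf D)\le\sqrt2\,(A_\star(\mathbf E)+A_\star(\mathbf D))$ for all matrices $\mathbf E,\mathbf D$.
\end{theorem}

\section{The Face-Off}

\subsection{Dense Data and Numerically Sparse Data}

We always have $A_P\le n\sqrt d\|\bX\|_F$ and $A_D\le d\sqrt n\|\bX\|_F$. So for arbitrary $M$ and $W$, Algorithm~\ref{alg} needs
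\begin{equation}\label{eq:dense}
\tO\big(nd+\gamma(nd)^{3/4}\|\bX\|_F\big)
\end{equation}
reads. For $n\ge d$, the second term improves on that of \cite{PB,CJST19,AM} by the factor $(n/d)^{1/4}$.

For ordinary ridge regression, \eqref{eq:holder} bounds the running time by
\begin{equation}\label{eq:l1}
\tO\Big(\|\bX\|_0+\gamma\|\bX\|_0^{1/2}\big(\textstyle\sum_i\|\bX_{i:}\|_1^2\big)^{1/4}\big(\sum_j\|\bX_{:j}\|_1^2\big)^{1/4}\Big).
\end{equation}
The same bound, with $\gamma=\mu^{-1/2}$, holds for unregularized least squares with $\bX\bX^\top\succeq\mu I$. This is because a proximal point step with $\lambda n=\mu$ is an instance of \eqref{eq:primal} and halves the distance to the solution. The regression bound of \cite[Table 3]{CJST20} is \eqref{eq:l1} with the geometric mean of $(\sum_i\|\bX_{i:}\|_1^2)^{1/2}$ and $(\sum_j\|\bX_{:j}\|_1^2)^{1/2}$ replaced by their maximum.

\subsection{The Geometric Mean is Optimal}\label{sec:model}

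A method with unlimited memory and free computation needs to look at a real entry only once. A lower bound must therefore say how entries can be used. All the coordinate methods above use an entry by multiplying a previously computed quantity by it, and they make sense when the entries are blocks. We take this as the model.

Let $\cA$ be a norm-closed unital algebra of operators on a real Hilbert space, closed under adjoints. Let $\tau$ be a \emph{trace} on $\cA$. This is a linear functional, nonnegative on positive semidefinite operators, with $\tau(1)=1$, $\tau(a^*)=\tau(a)$ and $\tau(ab)=\tau(ba)$. Square matrices with the normalized trace are an example, and so is $\cA=\R$.

We let the entries of $\bX$ and $w$ lie in $\cA$, with inner product $\langle a,b\rangle=\tau(a^*b)$. The transpose becomes the adjoint, while $M,W,y,c$ remain real. In \eqref{eq:AP}, in \eqref{eq:adm} and in all other functions of the entry magnitudes, $|\bX_{ij}|$ is replaced by $\|\bX_{ij}\|$. We prove Theorem~\ref{thm:iter} in this generality, so our upper bounds on the number of reads hold for every $\cA$.

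A \emph{span method} maintains a subspace $V\subseteq\cA$, initially $\R\cdot1$. A read of $(i,j)$ replaces $V$ by $V+\bX_{ij}V+\bX_{ij}^*V$. The output must have all its coordinates in $V$. Linear combinations and proximal steps are free. The reads may be chosen adaptively, at random, or with full knowledge of the instance. This class contains Algorithm~\ref{alg}, conjugate gradients, and the coordinate and variance-reduced methods with scalar step sizes.

\begin{theorem}\label{thm:lower}\textbf{(Lower bound)}
Let $m\ge C$, $\log^2m\le k\le m$ and $\gamma(km)^{1/4}\ge C\log^3m$. Each of the following two classes contains an instance on which every span method needs at least
\[
\frac{\gamma\,(km)^{5/4}}{C\log^{13}m}
\]
reads to find $w$ with $P(w)-P(w^\star)\le\frac12(P(0)-P(w^\star))$.\\
(i) Problems \eqref{eq:primal} with $d=k$, $n=2m$ and $\|\bX_{ij}\|\le1$.\\
(ii) Ordinary ridge regression with $d=n=k+2m$ and $\bX=\mathbf E+\mathbf D$. Here $\mathbf D$ is supported on a $k\times2m$ block and has entries of norm at most $1$. The matrix $\mathbf E$ is real, with at most three nonzeros in each row and column, all of size at most $\sqrt m$.
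\end{theorem}

Part (i) matches \eqref{eq:dense}. In part (ii) with $m\le k^3$ we have $N_P=O(km^{3/2})$ and $N_D=O(mk^{3/2})$. So $\sqrt{N_PN_D}$ is optimal and cannot be replaced by $\min\{N_P,N_D\}$. For $m\le k^2$, part (ii) also matches \eqref{eq:l1}.

The proof starts from Nesterov's chain quadratic \cite{Nes}, split into two alternating halves as in \cite{AS}. We replace its links by a random reflection that cannot be estimated from a small fraction of the entries. A free product then forces the method to pay this price again along the whole chain. A similar fourth-root exponent is known for sums of nonconvex functions \cite{ZG}.

\subsection{Splitting the Data}

Take $m=k^3$ and $\gamma=1$ in Theorem~\ref{thm:lower}(ii). Then
\[
\|\bX\|_0+A_P(\mathbf E)+A_D(\mathbf D)=O(k^{9/2}),
\]
whereas $k^5/\mathrm{polylog}(k)$ reads are necessary. Hence no span method attains the cost of the best splitting. The geometric mean, on the other hand, is stable under sums by Theorem~\ref{thm:sampling}(iii). Table~\ref{tab} evaluates the available bounds on real matrices of this shape.

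\begin{table}[H]
\centering
\begin{tabular}{ccccc}
\toprule
accelerated primal RCD&accelerated dual RCD&\cite{GS}&\cite{CJST20}&Algorithm~\ref{alg}\\
\midrule
$k^{11/2}$&$k^{11/2}$&$k^{17/3}$&$k^{11/2}$&$k^5$\\
\bottomrule
\end{tabular}
\caption{Running time bounds, up to logarithms, for $\gamma=1$ and $m=k^3$. The block $\mathbf D$ has entries $\pm1$, and each row and column of $\mathbf E$ has between one and three entries $\pm\sqrt m$.}\label{tab}
\end{table}

\section{Conclusions and Extensions}

Once we give up separability, or ask to exploit numerical sparsity, the optimal total complexity of span methods on quadratic problems is the geometric mean of the primal and dual complexities.

The results have three limits. For ordinary ridge regression with entries of equal size, the better of the two RCD methods can still beat Algorithm~\ref{alg}. The lower bound uses noncommuting entries, and does not cover methods that first transform the matrix, for example by sketching or factorizing it. Finally, the upper bound uses linearity. It applies to each Newton step of logistic regression, but we do not know whether the geometric mean can be attained for general smooth losses.

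\clearpage
\section*{APPENDIX}

\section*{Proof of Theorem~\ref{thm:iter}}

We work over an algebra $\cA$ as in Section~\ref{sec:model}. For real data, take $\cA=\R$ and read $aa^*$ as $a^2$. Write $|a|^2=\tau(a^*a)$. For an array of elements of $\cA$, $|\cdot|^2$ is the sum over its entries. We use the standard facts $|xay|\le\|x\|\,|a|\,\|y\|$ and $|aa^*|=|a^*a|$. Also, $0\preceq Y\preceq Y'$ implies $|Y|\le|Y'|$ and $|Y|^2\le\|Y\|\tau(Y)$.

We need two lemmas. The first is a form of Schur's test.

\begin{lemma}\label{lem:schur}
Let $K_{pqj}\in\cA$ be a finite array with $\sum_{q,j}K_{pqj}K_{pqj}^*\preceq\beta$ for all $p$ and $\sum_{p,j}K_{pqj}^*K_{pqj}\preceq\beta$ for all $q$. If the $N_q$ are self-adjoint and $Y_p=\sum_{q,j}K_{pqj}N_qK_{pqj}^*$, then $|Y|\le\beta|N|$.
\end{lemma}
\begin{proof}
By the trace property and Cauchy--Schwarz,
\[
|Y|^2=\sum_{p,q,j}\langle Y_pK_{pqj},K_{pqj}N_q\rangle\le\Big(\sum|Y_pK_{pqj}|^2\Big)^{1/2}\Big(\sum|K_{pqj}N_q|^2\Big)^{1/2}\le\beta|Y||N|.\qedhere
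\]
\end{proof}

Let $\xi^t=g^t-S\bar z^t$ be the noise. Introduce the formal series $z(\zeta)=\sum_{t\ge1}z^t\zeta^t$, and likewise $\xi(\zeta)$. Eliminating the averages $a_\ell$ from Algorithm~\ref{alg} gives
\begin{equation}\label{eq:gen}
F(\zeta)z(\zeta)=\frac{\eta\zeta}{1-\zeta}\,b-\eta\,\xi(\zeta),
\end{equation}
where
\[
F(\zeta)=f(\zeta)I+\eta T+\eta(2\zeta-\zeta^2)S,\qquad f(\zeta)=\sum_{\ell=0}^J\frac{\theta_\ell(1-\zeta)}{1-(1-\theta_\ell)\zeta}.
\]
Put $r=1+\eta/(20J)$, $\Phi=F^{-1}$ and $\pi_j(\zeta)=(1-\zeta^j)(2\zeta-\zeta^2)$. We say that a matrix power series $\sum_t H_t\zeta^t$ has \emph{gain at most} $\beta$ if
\[
\sum_tr^{2t}H_t^*H_t\preceq\beta I\qquad\text{and}\qquad\sum_tr^{2t}H_tH_t^*\preceq\beta I .
\]

\begin{lemma}\label{lem:gain}
On the disc $|\zeta|\le r$, the function $\Phi$ is analytic, $\|\Phi\|\le2L$ and $\|F'\|\le10J$. The series $\Phi$ has gain at most $2L$. If $h\le L$ is a power of two and $1\le j\le2h$, then $\pi_j\Phi$ has gain at most $2^{10}h$.
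\end{lemma}
\begin{proof}
On the disc, $|1-(1-\theta_\ell)\zeta|\ge\theta_\ell-(r-1)\ge\theta_\ell/2$. Since $\eta\|S\|\le1/4$,
\[
\|F'(\zeta)\|\le\sum_\ell\frac{\theta_\ell^2}{|1-(1-\theta_\ell)\zeta|^2}+2\eta\|S\|\,|1-\zeta|\le10J .
\]
Now let $|\zeta|=1$ and $x=|1-\zeta|^2$. Direct calculation gives
\[
\re f(\zeta)=\sum_\ell\frac{\theta_\ell(2-\theta_\ell)x}{2(\theta_\ell^2+(1-\theta_\ell)x)}.
\]
Keeping only the term with $\theta_\ell=1$, or only the term with $\theta_\ell=1/h$, we get
\begin{equation}\label{eq:ref}
\re f(\zeta)\ge\frac x2,\qquad\re f(\zeta)\ge\frac{\min\{1,h^2x\}}{4h}.
\end{equation}
Write $\re F=(F+F^*)/2$ and $\varphi(\zeta)=(\re f(\zeta)+\eta)/2$. Recall that $S^*=-S$, $T\succeq I$ and $2\zeta-\zeta^2=1-(1-\zeta)^2$. Hence $\re F(\zeta)\succeq(\re f(\zeta)+\eta-x/4)I$. As $\|F(r\zeta)-F(\zeta)\|\le\eta/2$, it follows that
\[
\re F(r\zeta)\succeq\varphi(\zeta)I\succeq(\eta/2)I .
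\]
By the minimum principle for harmonic functions, $\re F\succeq(\eta/2)I$ on the whole disc. So $F$ is invertible there, with $\|\Phi\|\le2L$.

We have $\Phi^*(\re F)\Phi=\re\Phi=\Phi(\re F)\Phi^*$. Averaging over the unit circle and using $F(0)=f(0)I+\eta T\succeq I$, we obtain
\begin{equation}\label{eq:passive}
\operatorname*{avg}_{|\zeta|=1}\ \varphi(\zeta)\,\Phi(r\zeta)^*\Phi(r\zeta)\preceq\re\Phi(0)\preceq I,
\end{equation}
and the same with $\Phi\Phi^*$. Since $\varphi\ge\eta/2$, Parseval's identity shows that $\Phi$ has gain at most $2L$. Finally, for $j\le2h$,
\[
|1-(r\zeta)^j|\le(r^j-1)+|1-\zeta^j|\le h\eta+2\min\{1,h\sqrt x\}.
\]
By \eqref{eq:ref} and $h\eta\le1$, the square of the right side is at most $64h\varphi(\zeta)$. Thus $|\pi_j(r\zeta)|^2\le2^{10}h\varphi(\zeta)$, and \eqref{eq:passive} gives the last claim.
\end{proof}

We can now prove the theorem. Fix a finite time horizon, and define on it the arrays
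\[
N(u,t)=r^{2t}\,\E\,\xi_u^t(\xi_u^t)^*,\qquad Y_h(v,t)=r^{2t}\sum_{j=1}^{2h}\E\,(\bar z_v^t-\bar z_v^{t-j})(\bar z_v^t-\bar z_v^{t-j})^* .
\]

\paragraph{The noise is controlled by the increments.}
We have $\xi_u^t=\sum_v(\chi_{uv}^th_{uv}-1)S_{uv}(\bar z_v^t-\hat z_{uv}^t)$. The factors $\chi_{uv}^th_{uv}-1$ have mean zero and variance $h_{uv}-1$, and they are independent of each other and of the past. So the $\xi_u^t$ have mean zero and are uncorrelated for distinct pairs $(u,t)$.

The difference $\bar z_v^t-\hat z_{uv}^t$ is an average of $h_{uv}$ of the increments $\bar z_v^t-\bar z_v^{t-j}$ with $1\le j\le2h_{uv}$. By convexity of $a\mapsto aa^*$,
\[
N(u,t)\preceq\sum_{v:\,h_{uv}>1}S_{uv}\,Y_{h_{uv}}(v,t)\,S_{uv}^* .
\]
For each of the $J$ possible periods $h>1$, \eqref{eq:adm} and \eqref{eq:period} show that the nonnegative matrix $(\|S_{uv}\|^2\,1_{h_{uv}=h})_{uv}$ has norm at most $L^2/(C_0^2Jh^2)$. Therefore
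\begin{equation}\label{eq:loop1}
|N|\le\frac{L^2}{C_0^2}\max_h\frac{|Y_h|}{h^2}.
\end{equation}

\paragraph{The increments are controlled by the noise.}
The increments at lag $j$ have generating function $\pi_j(\zeta)z(\zeta)$. By \eqref{eq:gen}, their means $\mu_j^t$ have generating function $\eta\zeta\pi_j(\zeta)(1-\zeta)^{-1}\Phi(\zeta)b$. This function is analytic on the disc, with norm at most $Ch|b|$ for $j\le2h$. By Parseval,
\[
\sum_{v,t}r^{2t}(\mu_{j,v}^t)^*\mu_{j,v}^t\preceq Ch^2|b|^2 .
\]
So the means contribute at most $Ch^2|b|^2$ to $|Y_h|$ for each $j$.

Since the noise is uncorrelated, the rest of $Y_h(v,t)$ equals $\eta^2\sum_{u,s,j}K\,N(u,s)\,K^*$. Here $K=K_{(v,t),(u,s),j}$ is $r^{t-s}$ times the $(v,u)$ entry of the coefficient of $\zeta^{t-s}$ in $\pi_j\Phi$. Taking diagonal entries in the gain bounds of Lemma~\ref{lem:gain}, we see that Lemma~\ref{lem:schur} applies with $\beta=2h\cdot2^{10}h$. Hence
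\begin{equation}\label{eq:loop2}
|Y_h|\le Ch^3|b|^2+2^{11}\eta^2h^2|N|.
\end{equation}
For large $C_0$, inequalities \eqref{eq:loop1} and \eqref{eq:loop2} give $|N|\le L^3|b|^2$, whatever the horizon.

\paragraph{The error.}
Since $F(1)z^\star=\eta b$, the errors $z^t-z^\star$ for $t\ge1$ have generating function
\[
\zeta\,\Phi(\zeta)\frac{F(1)-F(\zeta)}{1-\zeta}z^\star-\eta\,\Phi(\zeta)\xi(\zeta).
\]
We have $\|(T+S)^{-1}\|\le1$. So the first term is analytic and bounded by $CJL|b|$ on the disc, and its $t$-th coefficient is at most $CJL|b|r^{-t}$.

The second term has mean zero. By Lemmas~\ref{lem:schur} and~\ref{lem:gain}, the array of its second moments, weighted by $r^{2t}$, has norm at most $2L\eta^2|N|\le2L^2|b|^2$. We sum the traces over the $d+n$ coordinates and apply Cauchy--Schwarz to get
\[
\E|z^t-z^\star|^2\le C(J^2+\sqrt{d+n})L^2r^{-2t}|b|^2 .
\]
The theorem follows from $r^2\ge e^{1/(20JL)}$.\qed

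\section*{Proof of Theorem~\ref{thm:sampling}}

We use Schur's test: if $B$ is a nonnegative matrix with $Bv=u$ and $B^\top u=v$ for positive vectors $u,v$, then $\|B\|=1$.

(i) For the rates \eqref{eq:imp}, the matrix in \eqref{eq:adm} is $(x_{ij}/\sqrt{r_is_j})$. The test applies with $u_i=\sqrt{r_i}$ and $v_j=\sqrt{s_j}$. By Cauchy--Schwarz,
\[
\sum_{ij}x_{ij}(r_is_j)^{1/4}\le\Big(\sum_ir_i^{3/2}\Big)^{1/2}\Big(\sum_js_j^{3/2}\Big)^{1/2}=\sqrt{N_PN_D}.
\]

(ii) In the variables $(\log p,\log q)$, the map $p_i\leftarrow(\sum_jx_{ij}q_j)^{1/5}$, $q_j\leftarrow(\sum_ix_{ij}p_i)^{1/5}$ is a $\frac15$-contraction in the maximum norm. (It is a nonlinear power method as in \cite{Boyd}.) This gives existence, uniqueness and the rate of convergence.

For $\rho_{ij}=x_{ij}p_iq_j$, the matrix in \eqref{eq:adm} is $(x_{ij}p_i^{-2}q_j^{-2})$. The test applies with $u_i=p_i^3$ and $v_j=q_j^3$. Put $\Sigma=\sum_{ij}\rho_{ij}$, so that $\Sigma=|u|^2=|v|^2$. For any admissible $\rho'$,
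\[
\sum_{ij}\frac{\rho_{ij}^3}{\rho_{ij}'^2}=\sum_{ij}u_i\frac{\bX_{ij}^2}{\rho_{ij}'^2}v_j\le\Sigma .
\]
H\"older's inequality now gives $\Sigma\le\Sigma^{1/3}(\sum\rho'_{ij})^{2/3}$, that is, $\Sigma\le\sum\rho'_{ij}$.

(iii) Let $\rho'$ and $\rho''$ be admissible for $\mathbf E$ and $\mathbf D$, extended by zero. With the convention $0/0=0$,
\[
\frac{(\mathbf E_{ij}+\mathbf D_{ij})^2}{(\rho_{ij}'+\rho_{ij}'')^2}\le\frac{\mathbf E_{ij}^2}{\rho_{ij}'^2}+\frac{\mathbf D_{ij}^2}{\rho_{ij}''^2}.
\]
So $\sqrt2(\rho'+\rho'')$ is admissible for $\mathbf E+\mathbf D$.\qed

\section*{Proof of Theorem~\ref{thm:lower}}

We first hide a random reflection in a real random matrix (Lemmas~\ref{lem:code} and~\ref{lem:hide}). We then show that long products of two free copies of this reflection are out of reach (Lemma~\ref{lem:lift}). Finally, we build a problem whose solution needs such products.

\begin{lemma}\label{lem:code}
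For every large $q$ there is $B\in\R^{q\times q}$, with at most three nonzeros in each row and column, such that $\|B\|\le1$, $\dim\ker B\ge q/(C\log q)$, and
\[
|x|\le C\log q\cdot|Bx|\qquad\text{whenever}\qquad\|x\|_0\le q/(C\log^5q).
\]
\end{lemma}
\begin{proof}
Take the largest $p$ with $(p+1)2^p\le q$. The orthogonal Hadamard matrix of order $2^p$ factors as $H=H_p\cdots H_1$, where each $H_i$ is orthogonal with two nonzeros in each row and column. We use the restricted isometry property of randomly chosen rows of $H$ \cite{RV}. It gives a set $\Omega$ of at most $2^{p-1}$ rows such that $|x_0|\le C|(Hx_0)_\Omega|$ whenever $\|x_0\|_0\le2^p/(Cp^4)$.

Write $x=(x_0,\dots,x_p,x')$ with $x_i\in\R^{2^p}$, and define
\[
Bx=\tfrac12\big(x_1-H_1x_0,\ \dots,\ x_p-H_px_{p-1},\ (x_p)_\Omega,\ x'\big),
\]
padded with zeros. Then $B$ is an average of two contractions, it has the stated sparsity, and $\dim\ker B\ge2^{p-1}$. Telescoping gives $|x_i-H_i\cdots H_1x_0|\le2\sqrt p\,|Bx|$ for all $i$. For sparse $x$ it follows that $|x_0|\le C|(Hx_0)_\Omega|\le C\sqrt p\,|Bx|$. Hence $|x|\le Cp|Bx|$.
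\end{proof}

Let $B_1$ and $B_2$ be these matrices for $q=k$ and $q=m$. Put $\Lambda=C\log m$ and $\delta=1/(C\log^5m)$. Then $|x|\le\Lambda|B_ix|$ whenever at most a $\delta$ fraction of the entries of $x$ is nonzero. Choose $U_1\in\R^{k\times k'}$ and $U_2\in\R^{m\times m'}$ with orthonormal columns and $B_iU_i=0$. We can arrange that $k'$ is even, $k'\ge k/(C\log m)$, $m'\ge m/(C\log m)$ and $m'\ge16k'$.

Let $\Pi$ be a uniformly random orthogonal projection of rank $k'/2$ in $\R^{k'}$, and put $R=I-2\Pi$. Thus $R^2=I$ and $\E R=0$. Let $G\in\R^{m'\times k'}$ and $\Xi_1,\Xi_2\in\R^{k\times m}$ be standard Gaussian matrices, independent of each other and of $\Pi$. Define
\begin{equation}\label{eq:Z}
Z=\vartheta\,U_1\Pi G^\top U_2^\top+B_1^\top\Xi_1+\Xi_2B_2,\qquad\sigma^2=\frac1{8\Lambda^4},\quad\vartheta^2=c_0\sigma^2\sqrt{k'/m'},
\end{equation}
where $c_0$ is a small absolute constant. The last two terms of $Z$ mask $R$, but the loss and the regularizer will filter them out.

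Call this joint law $\Prob_0$. Consider the event that
\begin{equation}\label{eq:good}
\tfrac14m'I\preceq G^\top G\preceq4m'I,\qquad\|\Xi_1\|,\|\Xi_2\|\le3\sqrt m,\qquad\max_{ij}|Z_{ij}|\le30\sqrt{\log m}.
\end{equation}
The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ except with probability $2e^{-t^2/2}$ \cite{DS}. Given $R$, each $Z_{ij}$ is a centered Gaussian of variance at most $3$. So for large $m$ and every value of $R$, the event \eqref{eq:good} has conditional probability at least $1-2^{-10}$.

Let $\Prob$ be the law obtained by drawing $R$ as before, and then drawing the rest conditionally on \eqref{eq:good}. Its total variation distance from $\Prob_0$ is at most $2^{-10}$.

\begin{lemma}\label{lem:hide}
Let $\mathcal I$ be a set of at most $\delta^2km$ positions, and let $\hat R=\E[R\mid Z_{\mathcal I}]$ under $\Prob$. Then $\E\hat R^\top\hat R\preceq2^{-8}I$.
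\end{lemma}
\begin{proof}
We first work under $\Prob_0$. Let $Q$ be a matrix supported on $\mathcal I$. Write $Q=Q'+Q''$, where $Q'$ keeps the rows with at most $\delta m$ nonzeros. Then $Q''$ has at most $\delta k$ nonzero rows. Hence
\[
\|Q'\|_F\le\Lambda\|QB_2^\top\|_F,\qquad\|Q''\|_F\le\Lambda\|B_1Q''\|_F\le\Lambda\|B_1Q\|_F+\Lambda\|Q'\|_F .
\]
It follows that $\langle Q,B_1^\top\Xi_1+\Xi_2B_2\rangle$ has variance $\|B_1Q\|_F^2+\|QB_2^\top\|_F^2\ge\sigma^2\|Q\|_F^2$. In other words, the masking noise restricted to $\mathcal I$ has covariance at least $\sigma^2I$.

Let $Y=\vartheta G\Pi+\sigma G'$, with $G'$ an independent standard Gaussian matrix. The array $(U_1Y^\top U_2^\top)_{\mathcal I}$ consists of the first term of \eqref{eq:Z} plus independent Gaussian noise of covariance at most $\sigma^2I$. By adding more independent Gaussian noise, we can therefore simulate $Z_{\mathcal I}$ from $Y$, with the correct joint law with $R$. By Jensen's inequality and rotation invariance, every unit vector $x$ satisfies
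\begin{equation}\label{eq:dom}
\E_0\big|\E_0[R\mid Z_{\mathcal I}]x\big|^2\le\E_0\big|\E_0[R\mid Y]x\big|^2=\frac1{k'}\E_0\big\|\E_0[R\mid Y]\big\|_F^2 .
\end{equation}

Given $R$, the rows of $Y$ are independent with law $\mathcal N(0,\sigma^2I+\vartheta^2\Pi)$. The mutual information between $R$ and $Y$ is at most $m'$ times the relative entropy of this law with respect to $\mathcal N(0,(\sigma^2+\vartheta^2/2)I)$. Thus
\[
I(R;Y)\le\frac{m'k'}4\log\Big(1+\frac{\vartheta^4}{4\sigma^2(\sigma^2+\vartheta^2)}\Big)\le\frac{c_0^2k'^2}{16}.
\]

Write $R=OR_0O^\top$, with $R_0$ fixed and $O$ uniform on $SO(k')$. A function $g$ on this group that is $\beta$-Lipschitz in the Frobenius norm satisfies $\log\E e^{g-\E g}\le C\beta^2/k'$ \cite[Chapter 5]{Meckes}. Hence $\log\E_0e^{\langle Q,R\rangle}\le C\|Q\|_F^2/k'$ for every $Q$. The variational formula for relative entropy gives
\[
\langle Q,\E_0[R\mid Y]\rangle\le\mathrm{KL}\big(\mathrm{law}(R\mid Y)\,\|\,\mathrm{law}(R)\big)+C\|Q\|_F^2/k' .
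\]
Optimizing over $Q$ and averaging over $Y$, we get $\E_0\|\E_0[R\mid Y]\|_F^2\le CI(R;Y)/k'$. For small $c_0$, the right side of \eqref{eq:dom} is therefore at most $2^{-18}$.

Finally, $\hat Rx$ is a function of $Z_{\mathcal I}$, which we may take to have norm at most $1$ everywhere. Thus
\[
\E|\hat Rx|^2=\E\langle Rx,\hat Rx\rangle\le\E_0\langle Rx,\hat Rx\rangle+2^{-9}\le2^{-9}+2^{-9}.\qedhere
\]
\end{proof}

Let $(\cA,\tau)$ be Voiculescu's reduced free product of two copies of the algebra $L^\infty(\Prob)$ of bounded real random variables \cite[Lectures 6--7]{NiS}. We use only the following standard properties.

The functional $\tau$ is a trace. Each copy is a unital subalgebra of self-adjoint operators, so matrix inequalities that hold almost surely remain true in $\cA$. A \emph{reduced word} is a product $g_p\cdots g_1$ of mean-zero random variables taken alternately from the two copies; the empty word is $1$. Reduced words are orthogonal if they differ in length or in the copy of their first letter. Otherwise
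\begin{equation}\label{eq:free}
\langle g_p\cdots g_1,\ g_p'\cdots g_1'\rangle=\prod_{i=1}^p\E[g_ig_i'].
\end{equation}

A superscript $(t)$ denotes the first copy if $t$ is odd and the second if $t$ is even. Fix a unit vector $\psi_0\in\R^{k'}$. For all $t\in\mathbb Z$, define $\psi_t\in\cA^{k'}$ by the relation $\psi_t=R^{(t)}\psi_{t-1}$. Since $R$ is orthogonal with mean zero, the $\psi_t$ are orthonormal.

\begin{lemma}\label{lem:lift}
Suppose that every entry of $\bX$ is a real multiple of $1$ or of an entry of $Z^{(1)}$ or $Z^{(2)}$. Let $s=\lfloor\delta^2km\rfloor$ and $\ell\ge2\nu$. After at most $\nu s$ reads, every $x\in V^{k'}$ satisfies $|\langle x,\psi_\ell\rangle|\le2^{-\ell}|x|$.
\end{lemma}
\begin{proof}
Cut the sequence of reads into $\nu$ consecutive windows of length at most $s$. Let $\cF_j$ be the $\sigma$-algebra generated by the entries of $Z$ that are read, in either copy, during window $j$. Let $\cF_0$ be trivial.

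Call a reduced word $g_p\cdots g_1$ \emph{$j$-reachable} if there are labels $0=j_0\le j_1\le\dots\le j_p\le j$ such that $g_i$ is $\cF_{j_i}$-measurable whenever $j_i=j_{i-1}$. Let $V_j$ be the span of the $j$-reachable words. Clearly $V_{j-1}\subseteq V_j$.

We claim that $gV_j\subseteq V_j$ for every bounded $\cF_j$-measurable $g$ in either copy. We may assume that $\E g=0$. If $p=0$, or if $g_p$ lies in the other copy, then $gg_p\cdots g_1$ is reduced and we give $g$ the label $j$. Otherwise write $gg_p=\E[gg_p]+\tilde g$. The constant yields a shorter reachable word. In the word $\tilde gg_{p-1}\cdots g_1$ we give $\tilde g$ the label $j$. If $j_{p-1}<j$, no condition arises. If $j_{p-1}=j$, then $g_p$ was $\cF_j$-measurable, and so is $\tilde g$. This proves the claim. Hence $V\subseteq V_\nu$.

Put $\hat R_j=\E[R\mid\cF_j]$ and $\check R_j=R-\hat R_j$. Both have mean zero. We expand $\psi_\ell=R^{(\ell)}\cdots R^{(1)}\psi_0$ from the right, using a counter $j$ that starts at $0$. At each position we split $R=\hat R_j+\check R_j$, and in the branch containing $\check R_j$ we increase the counter by one. Once the counter reaches $\nu+1$, we leave the remaining factors unsplit.

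Consider a term in which the counter reaches $\nu+1$. It has factors $\check R_0,\dots,\check R_\nu$ at positions $i_0<\dots<i_\nu$. Suppose that one of its coordinates is not orthogonal to some $\nu$-reachable word $g_\ell\cdots g_1$. By \eqref{eq:free}, $g_{i_q}$ is not $\cF_q$-measurable for any $q\le\nu$. We show by induction that $j_{i_q}\ge q+1$. We know that $j_{i_q-1}\ge q$. If $j_{i_q}=q$, then also $j_{i_q-1}=q$, which would make $g_{i_q}$ measurable with respect to $\cF_q$. This completes the induction. It gives $j_{i_\nu}>\nu$, which is impossible. So all such terms are orthogonal to $x$.

At most $2^\ell$ terms remain, each with at least $\ell-\nu$ factors of type $\hat R$. By \eqref{eq:free}, the squared norm of a term $Q_\ell^{(\ell)}\cdots Q_1^{(1)}\psi_0$ is computed as if the factors were independent. It is therefore at most $\prod_i\|\E Q_i^\top Q_i\|$. By Lemma~\ref{lem:hide} and $\E\check R_j^\top\check R_j\preceq I$, the sum of the remaining terms has norm at most $2^\ell16^{-(\ell-\nu)}\le2^{-\ell}$.
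\end{proof}

We can now prove the theorem.

\paragraph{The instances.}
Put $a=\gamma/(30\sqrt{\log m})$ and $\omega=30a\sqrt m$, and let
\[
M_0=I+\omega^2B_1^\top B_1,\qquad W_0=(I+\omega^2B_2^\top B_2)^{-1}.
\]
For part (i), take $\gamma\bX=(aZ^{(1)}\ \ aZ^{(2)})$, $M=M_0$ and $W=\mathrm{Diag}(W_0,W_0)$. For part (ii), take
\[
\gamma\bX=\begin{pmatrix}aZ^{(1)}&aZ^{(2)}&\omega B_1^\top\\ \omega B_2&0&0\\0&\omega B_2&0\end{pmatrix}.
\]
In both cases let $y=0$ and $\gamma nc=U_1\psi_0$, padded with zeros in (ii). By \eqref{eq:good} and Lemma~\ref{lem:code}, the instances belong to the stated classes.

Let $u\in\cA^k$ consist of the first $k$ coordinates of $w/\gamma$, and put $x=U_1^\top u$. In case (i), $nP(w)$ equals
\[
p(u)=\tfrac12Q(u)-\langle x,\psi_0\rangle,\qquad Q(u)=\langle u,M_0u\rangle+a^2\sum_{i=1,2}\big|W_0^{1/2}Z^{(i)\top}u\big|^2 .
\]
In case (ii), the same expression is the minimum of $nP$ over the other $2m$ coordinates. In both cases $P(0)=0$. So it suffices to show that $p(u)>\frac12\inf p$ for all $u\in V^k$.

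We have $W_0^{1/2}U_2=U_2$ and $\|W_0^{1/2}B_2^\top\|\le1/\omega$. By \eqref{eq:Z} and \eqref{eq:good}, in either copy,
\[
\big|aW_0^{1/2}Z^\top u-a\vartheta U_2G\Pi x\big|\le\tfrac1{10}\big(\omega|B_1u|+|u|\big).
\]
Put $\kappa=a^2\vartheta^2m'$, and note that $\kappa\ge\gamma^2\sqrt{km}/(C\log^6m)$. The last display and the bounds on $G^\top G$ give
\[
\tfrac18Q_0\le Q\le8Q_0,\qquad\text{where}\quad Q_0(u)=\langle u,M_0u\rangle+\kappa\sum_{i=1,2}|\Pi^{(i)}x|^2 .
\]
By the hypothesis on $\gamma$, we may assume that $\kappa$ exceeds any given absolute constant.

\paragraph{The optimal value.}
Let $h=\lceil\sqrt\kappa\rceil$, $x=\sum_t\max\{0,1-|t|/h\}\,\psi_t$ and $u=U_1x$. Then $B_1u=0$, $|u|^2\le2h$ and $\langle x,\psi_0\rangle=1$. Since $R^{(t)}$ exchanges $\psi_{t-1}$ and $\psi_t$, we have $\sum_i|\Pi^{(i)}x|^2=1/h$. Thus $Q(u)\le40\sqrt\kappa$. Optimizing over multiples of $u$ gives
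\[
\inf p\le-\frac1{80\sqrt\kappa}.
\]

\paragraph{The reachable values.}
Let $\ell=\lfloor\sqrt\kappa/10^4\rfloor$, and suppose that at most $s\lfloor\ell/2\rfloor$ reads have been made. Let $u\in V^k$, so that $x=U_1^\top u\in V^{k'}$, and put $x_t=\langle x,\psi_t\rangle$.

For $t$ of a fixed parity, the vectors $\psi_{t-1}-\psi_t$ are orthogonal, have squared norm $2$, and lie in the range of $\Pi^{(t)}$. By Bessel's inequality, $\sum_t(x_{t-1}-x_t)^2\le2\sum_i|\Pi^{(i)}x|^2$. Together with Lemma~\ref{lem:lift}, this yields
\[
x_0^2\le2x_\ell^2+2\ell\sum_{t=1}^\ell(x_{t-1}-x_t)^2\le\Big(2\cdot4^{-\ell}+\frac{4\ell}\kappa\Big)Q_0(u).
\]
Since $p(u)\ge\frac1{16}Q_0(u)-|x_0|$, we conclude that for large $\kappa$,
\[
p(u)\ge-4\Big(2\cdot4^{-\ell}+\frac{4\ell}\kappa\Big)>-\frac1{160\sqrt\kappa}\ge\tfrac12\inf p .
\]
Hence more than $s\lfloor\ell/2\rfloor\ge\gamma(km)^{5/4}/(C\log^{13}m)$ reads are needed.\qed

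\end{document}
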